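\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\normalize}{\mathcal{P}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diam}{diam}

\title{A Short Proof of User-Creator Feature Polarization\\ under Dual Influence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recommendation changes both the user who receives it and the creator who supplies it. Lin, Jin, Estornell, Zhang, Chen and Liu modeled this feedback by a random dynamics on the unit sphere, and showed that it polarizes from almost all initial states when the recommendation probabilities are bounded away from zero. We give a short, self-contained proof of their theorem. It alternates two moves: a group of users and creators is contracted by ordinary linear averaging, and the contracted group then captures another creator in a single step. The proof covers every impact function in the original statement, allows a wider range of update rates, and identifies the exceptional initial states whenever there are at least two creators.
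\end{abstract}

\section{Introduction}

On a content platform, the tastes of users drift with what they are shown, and the styles of creators drift with the audiences they are given. Lin et al.~\cite{lin} call this \emph{dual influence}. They represent each user and each creator by a unit vector. A recommended pair attract each other if their inner product is positive and repel each other if it is negative. Their main result \cite[Theorem 3.3]{lin} is that all vectors gather around two opposite points, as long as every recommendation has probability at least some $p_0>0$.

The difficulty is deterministic: one must find a bounded sequence of recommendations that polarizes the system. The construction in \cite[Appendices D--F]{lin} rests on nine auxiliary lemmas. A time-weighted potential function handles one creator. A separate estimate measures how far one user can drag one creator. Two inductions on the number of creators follow. The inner one drags the last creator part of the way, repairs the rest of the system by a recursive call at a finer precision, and repeats this while tracking a moving center and the accumulated error.

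\paragraph{Our contributions}
Our first contribution is a simpler proof (Section~\ref{sec:polarization}). The main observation is that a new creator need not be brought \emph{close} to the others. It is enough to make its inner products with them \emph{positive}, and this takes one recommendation. From then on the dynamics is linear averaging in suitable coordinates, and it closes the remaining distance. The same averaging argument settles the case of one creator. So the potential function, the dragging estimate, the recursive repairs and the error recurrence all disappear. What remains is a one-line sign computation, a contraction lemma and an enlargement lemma.

Our second contribution concerns the words ``almost all''. In \cite{lin}, a polarizing sequence is constructed from almost every state, and is then used at the random states visited later. This needs justification, because the dynamics can enter a null set with positive probability (Section~\ref{sec:discussion}). We construct the sequence from \emph{every} state that can be visited. We also relax the conditions $\eta_c\le\eta_uL_f/2$ and $\eta_u<1/2$ on the update rates to $\eta_c\le\eta_uL_f$ and $\eta_u<1$.

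\subsection{Related Work}

\paragraph{Performative effects of recommender systems}
The model and the theorem are due to Lin et al.~\cite{lin}, whose user update extends that of Dean and Morgenstern~\cite{dean}. Theirs is the only earlier proof of the theorem that we know. We keep their reduction to a finite path and their plan of adding creators one at a time. We also use their reflection and convex cone observations, and their fact that a recommended pair keeps the sign of its inner product. Everything we use is proved below.

\paragraph{Opinion dynamics}
Polarization on the sphere was studied in \cite{hazla,gaitonde,alidou,alidou2}. The closest of these works is Alidou et al.~\cite{alidou}. We borrow their notion of a separable configuration and the idea that non-separability is invariant. Our aligned sets are a relaxation of their strictly convex configurations, which they show to polarize. In their model only one agent moves in a step, so for impact functions bounded away from zero, one stationary agent can pull in all the others. That argument is unavailable here: both sides of a pair move, creators never meet each other, and every user receives a recommendation at every step.

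\paragraph{Consensus on a hemisphere}
The gnomonic projection is a known way to turn consensus on a hemisphere into linear averaging; see \cite[Section 3.2]{thunberg} and the references there. We combine it with the classical fact that a stochastic matrix with a positive column contracts diameters \cite{seneta}.

\section{Model: User-Creator Feature Dynamics}\label{sec:model}

We recall the model of \cite{lin}. The state at time $t$ consists of $m\ge1$ user vectors $\bm u_j^t$ and $n\ge1$ creator vectors $\bm v_i^t$ on the unit sphere of $\mathbb R^d$. Norms are Euclidean, and $\normalize(\bm x)=\bm x/\|\bm x\|$. A step has three parts.

\textbf{1) Recommendation:} Independently given the past, each user $j$ draws a creator $i_j^t$, which equals $i$ with probability $p_{ij}^t$. These probabilities may depend on the time and the state.

\textbf{2) User update:} With $i=i_j^t$, user $j$ moves to
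\begin{equation}\label{eq:user}
\bm u_j^{t+1}=\normalize\big(\bm u_j^t+\eta_u f(\bm v_i^t,\bm u_j^t)\,\bm v_i^t\big).
\end{equation}

\textbf{3) Creator update:} Let $J_i^t=\{j:i_j^t=i\}$. Creator $i$ stays in place if $J_i^t$ is empty, and otherwise moves to
\begin{equation}\label{eq:creator}
\bm v_i^{t+1}=\normalize\Big(\bm v_i^t+\frac{\eta_c}{|J_i^t|}\sum_{j\in J_i^t}g(\bm u_j^t,\bm v_i^t)\,\bm u_j^t\Big).
\end{equation}

\paragraph{Impact functions $f$ and $g$}
As in \cite{lin}, $g(\bm u,\bm v)=\sign\ip{\bm u}{\bm v}\in\{-1,0,1\}$, and $f$ is any function such that
\[
\sign f(\bm v,\bm u)=\sign\ip{\bm u}{\bm v},\qquad
0<L_f\le|f(\bm v,\bm u)|\le1\ \text{ if }\ip{\bm u}{\bm v}\ne0 .
\]
No continuity or symmetry is required of $f$. Both update rates are positive. (This is implicit in \cite{lin}, and it is needed: if $\eta_c=0$, creators never move.)

\section{Unavoidable Polarization}\label{sec:polarization}

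\begin{definition}[consensus and bi-polarization \cite{lin}]
A state is in \emph{$R$-consensus} if all its vectors are within distance $R$ of some $\bm c\in\mathbb R^d$. It is in \emph{$R$-bi-polarization} if, for some $\bm c$, each of its vectors is within distance $R$ of $\bm c$ or of $-\bm c$.
\end{definition}

The second notion includes the first, so we speak only of bi-polarization. The obstacle to it is exact orthogonality. We refer to users and creators together as \emph{agents}. Following \cite{alidou}, we call a state \emph{separable} if the agents can be split into two nonempty sets whose vectors span orthogonal subspaces. Throughout, we assume
\begin{equation}\label{eq:rates}
0<\eta_c\le\eta_uL_f,\qquad \eta_u<1 .
\end{equation}

\begin{proposition}\label{prop:separable}
Every step from a non-separable state leads to a non-separable state.
\end{proposition}

Call a state \emph{generic} if no user is orthogonal to a creator. Almost all states are generic. A generic state is non-separable, since every split puts some user and some creator on different sides. The following theorem contains \cite[Theorem 3.3]{lin}.

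\begin{theorem}\label{thm:main}
Assume \eqref{eq:rates}, and let $p_{ij}^t\ge p_0>0$ for all $i,j,t$. From every generic initial state, the following holds with probability $1$: for every $R>0$, the dynamics reaches $R$-bi-polarization and remains in it.
\end{theorem}

A \emph{path} is a finite sequence of steps in which we choose the recommendations. The theorem comes from a deterministic statement about paths.

\begin{lemma}\label{lem:path}
For every $R\in(0,1]$ there is an integer $T=T(R,m,n,\eta_c)$ with the following property. From every state reachable from a generic state, there is a path of length at most $T$ after which the dynamics is in $R$-bi-polarization forever.
\end{lemma}

The proof is in Appendix~\ref{app:path}. It maintains a set of agents in which, up to signs, each creator has positive inner product with each member. Recommending the creators of this set in turn to all users contracts it. Once its diameter is at most $\eta_c/2$, we recommend an outside creator to one of its users. That creator is pushed toward the user with weight $\eta_c$, which is enough for it to join the set.

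\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $R\in(0,1]$. Given any history, the next steps follow the path of Lemma~\ref{lem:path} with probability at least $p_0^{mT}$. Applying this at times $0,T,\dots,(k-1)T$ gives
\begin{equation}\label{eq:tail}
\Pr\big[\text{$R$-bi-polarization holds at all times }t\ge kT\big]\ \ge\ 1-(1-p_0^{mT})^k .
\end{equation}
Let $k\to\infty$, and intersect the resulting events of probability $1$ over $R=1,\frac12,\frac13,\dots$
\end{proof}

\section{Discussions on Orthogonal States}\label{sec:discussion}

The two remarks in this section are not needed for the proof.

\paragraph{(1) The Exceptional Initial States}
For $n\ge2$, our proof uses only that the initial state is non-separable. Conversely, in a separable state the two sides never influence each other, so each stays in its own span. Two of the vectors are then orthogonal at all times, which excludes $R$-bi-polarization for $R<1/\sqrt2$. Hence, for $n\ge2$, the conclusion of Theorem~\ref{thm:main} holds exactly for the non-separable initial states.

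\paragraph{(2) Orthogonality Can Arise Later}
Take $d=2$, $m=1$, $n=2$, $\eta_u=0.4$, $L_f=0.1$ and $\eta_c=0.02$, which satisfy the conditions of \cite{lin}. Let $\theta$ be the angle between the user and the recommended creator. The user turns toward the creator by $\phi$ when $\eta_uf=\sin\phi/\sin(\theta-\phi)$. For $\theta\in(87^\circ,89^\circ)$, choose $f$ so that the pair ends exactly $80^\circ$ apart. The creator turns by between $1^\circ$ and $2^\circ$, so $\phi\in(5^\circ,8^\circ)$. For $\theta\in(50^\circ,70^\circ)$, choose $f$ so that $\phi=10^\circ$. In both cases $\eta_uf\in[0.08,0.28]$, which is admissible. Elsewhere let $f$ be the sign function.

Place creator $1$ at an angle in $(87^\circ,89^\circ)$ on one side of the user, and creator $2$ at an angle in $(50^\circ,60^\circ)$ on the other side. Recommending creator $1$ and then creator $2$ leaves the user exactly orthogonal to creator $1$. So an open set of initial states leads to a non-generic state with probability at least $p_0^2$.

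\section{Conclusion}

Polarization under dual influence follows from linear averaging together with a one-step capture of each new creator. The proof gives the tail bound \eqref{eq:tail}, uniformly over generic initial states, with $T=O(\log(2/R))$ for fixed $m,n,\eta_c$. The constant is exponential in $n$, and we do not determine the true speed of polarization.

\appendix

\section{Useful Lemmas}\label{app:useful}

We use one letter for an agent and its current vector, and a prime for the vector after one step. A user $u$ and a creator $v$ \emph{interact} in a step, written $u\sim v$ or $v\sim u$, if $v$ is recommended to $u$ and $\ip uv\ne0$. Both \eqref{eq:user} and \eqref{eq:creator} have the form
\begin{equation}\label{eq:step}
x'=\normalize\Big(x+\sum_{z\sim x}a_{xz}\,\sign\ip xz\;z\Big).
\end{equation}
For a user $u$, the weight $a_{uv}=\eta_u|f(v,u)|$ lies in $[\eta_c,\eta_u]$ by \eqref{eq:rates}. For a creator $v$ recommended to a set $J$ of users, $a_{vu}=\eta_c/|J|$. In particular, each weight is at least $\eta_c/m$, and the weights of one agent sum to less than $1$.

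To \emph{flip} an agent is to negate its vector at all times while keeping the weights. Flips preserve \eqref{eq:step}, orthogonality and bi-polarization. Since we use nothing about $f$ beyond the above bounds on the weights, we may flip agents freely.

\begin{claim}\label{claim:cone}
Let $S$ be a set of agents. Consider a step in which members of $S$ interact only with each other, and only with positive inner products. Then for each $x\in S$,
\begin{equation}\label{eq:cone}
x'=\sum_{z\in S}c_{xz}\,z,\qquad c_{xz}\ge0,\qquad\sum_{z\in S}c_{xz}\ge1,
\end{equation}
with $c_{xz}\ge\frac{\eta_c}{2m}$ whenever $z=x$ or $z\sim x$. If $\diam S\le1$, the step does not increase $\diam S$.
\end{claim}

\begin{proof}
The vector normalized in \eqref{eq:step} has norm in $(0,2)$, which gives the bounds on the individual coefficients. Their sum is at least $\|x'\|=1$ by the triangle inequality. If $\diam S\le1$, the least inner product within $S$ is positive, so by \eqref{eq:cone} it cannot decrease. For unit vectors, this means that the diameter cannot increase.
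\end{proof}

\begin{lemma}[Signs]\label{lem:sign}
If a user $u$ and a creator $v$ interact, then $\ip{u'}{v'}$ has the same sign as $\ip uv$.
\end{lemma}

\begin{proof}
Flip so that $\ip uv>0$. By \eqref{eq:step}, $u'=\normalize(u+av)$ and $v'=\normalize(v+h)$, where $\|h\|\le\eta_c\le a$ and $\ip vh\ge0$. Therefore
\[
\ip{u+av}{v+h}=\ip uv+\big(a+\ip uh\big)+a\ip vh>0.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:separable}}

\begin{proof}
Suppose that after a step the agents split into nonempty sets $A$ and $B$ with orthogonal spans. By Lemma~\ref{lem:sign}, no member of $A$ interacted with a member of $B$. So by \eqref{eq:step}, the new vectors of $A$, before normalization, are obtained from the old vectors of $A$ by a square matrix. This matrix is strictly diagonally dominant, hence invertible. The step thus left the span of $A$ unchanged, and likewise the span of $B$. So the state was already separable.
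\end{proof}

\section{Proof of Lemma~\ref{lem:path}}\label{app:path}

Let $S$ be a set of agents with at least one user and one creator. We call $S$ \emph{aligned} if, after suitable flips, every creator in $S$ has positive inner product with every member of $S$. We always take these flips to have been made. No condition is placed on pairs of users, so a creator together with any nonempty set of users not orthogonal to it is aligned.

\subsection{Base Case: Contracting an Aligned Set}

To \emph{broadcast} a creator is to recommend it to all $m$ users for one step. A \emph{sweep} of $S$ broadcasts the creators $v_1,\dots,v_k$ of $S$ in this order. For $\varepsilon\in(0,1]$, put
\[
\delta=\Big(\frac{\eta_c}{2m}\Big)^n,\qquad K(\varepsilon)=1+\Big\lceil\delta^{-2}\ln\frac{2}{\delta\varepsilon}\Big\rceil .
\]

\begin{lemma}[Contraction]\label{lem:contract}
Sweep an aligned set $S$ repeatedly. As long as no user outside $S$ has interacted, $S$ stays aligned, with the same flips. If this lasts for $K(\varepsilon)$ sweeps, then $\diam S\le\varepsilon$ at the end of them.
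\end{lemma}

\begin{proof}
In a broadcast, the broadcast creator keeps a positive inner product with each user of $S$, by Lemma~\ref{lem:sign}. Any other creator $v\in S$ does not move, so $\ip{v'}{x'}=\ip v{x'}>0$ for all $x\in S$, by \eqref{eq:cone}. Thus $S$ stays aligned.

Write $x^+$ for the position of $x\in S$ after one sweep. Composing \eqref{eq:cone} over the $k\le n$ steps gives
\begin{equation}\label{eq:sweep}
x^+=\sum_{z\in S}C_{xz}\,z,\qquad C_{xz}\ge0,\qquad\sum_{z\in S}C_{xz}\ge1,\qquad C_{xv_1}\ge\delta .
\end{equation}
The last bound holds because $v_1$ passes its influence to every user of $S$ in step $1$, and these users pass it to $v_s$ in step $s\ge2$. Each step of passing or retaining it contributes a factor of at least $\frac{\eta_c}{2m}$.

Let $y$ be the initial position of $v_1$. Initially $\ip zy>0$ for all $z\in S$, and $\ip{v_1}y=1$. So by \eqref{eq:sweep}, all $x\in S$ satisfy $\ip xy\ge\delta$ after the first sweep, and hence after every later one. Put $\hat x=x/\ip xy$. After the first sweep these points have norm at most $1/\delta$, so their diameter is at most $2/\delta$. In each later sweep,
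\[
\widehat{x^+}=\sum_{z\in S}\frac{C_{xz}\ip zy}{\ip{x^+}y}\;\hat z
\]
is a convex combination that gives weight at least $\delta^2$ to $\hat v_1$. All the new points therefore lie in $\delta^2\hat v_1+(1-\delta^2)\operatorname{conv}\{\hat z:z\in S\}$, so the diameter is multiplied by at most $1-\delta^2$. After $K(\varepsilon)$ sweeps it is at most $\varepsilon$. Finally, $\|x-z\|\le\|\hat x-\hat z\|$, because $x$ is the nearest point of the unit ball to $\hat x$, and projection onto a closed convex set does not increase distances.
\end{proof}

\subsection{Inductive Step: Enlarging an Aligned Set}

The \emph{rank} of an aligned set is the pair (number of users, number of creators). Ranks are ordered lexicographically.

\begin{lemma}[Enlargement]\label{lem:enlarge}
Let $n\ge2$. In a non-separable state, let $S$ be an aligned set that omits some agent. Then a path of length at most $nK(\eta_c/2)+2$ leads to a state with an aligned set of higher rank.
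\end{lemma}

\begin{proof}
At the start, and after each round of recommendations in Steps (1) and (2), we check whether
\begin{equation}\label{eq:inert}
\text{every user outside $S$ is orthogonal to every creator in $S$.}
\end{equation}
Each of these rounds keeps $S$ aligned if \eqref{eq:inert} holds before it. So if \eqref{eq:inert} ever fails, say for the creator $v\in S$, we stop at once: $v$ and all users not orthogonal to it form an aligned set with more users than $S$. Assume from now on that every check succeeds.

\medskip
\emph{Step (1): Contract $S$.} Perform $K(\eta_c/2)$ sweeps. By \eqref{eq:inert} and Lemma~\ref{lem:contract}, now $\diam S\le\eta_c/2$. In particular, all inner products within $S$ are positive.

\medskip
\emph{Step (2): Find a creator outside $S$ that is not orthogonal to some user in $S$.} If there is one, go to Step (3). Otherwise, by \eqref{eq:inert}, every user-creator pair with exactly one member in $S$ is orthogonal. By Proposition~\ref{prop:separable}, there are nevertheless $x\notin S$ and $z\in S$ with $\ip xz\ne0$. They must be two users or two creators. Pick $z_*\in S$ of the other type, so that $\ip x{z_*}=0$, and write $\{z,z_*\}=\{u,v\}$ with $u$ the user.

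For one step, recommend $v$ to $u$ and to all users outside $S$. Recommend any other creator to the remaining users; one exists since $n\ge2$. No agent outside $S$ interacts. So $x$ does not move, and $\diam S\le\eta_c/2$ still holds by Claim~\ref{claim:cone}. The agent $z_*$ interacts with $z$ alone, so $z_*'=\normalize(z_*+az)$ with $a>0$, and $\ip x{z_*'}\ne0$. Since \eqref{eq:inert} still holds, $x$ is not a user. Hence $x$ is the required creator.

\medskip
\emph{Step (3): Capture that creator.} We now have a creator $w\notin S$ and a user $u\in S$ with $\ip uw\ne0$. Flip $w$ if necessary so that $\ip uw>0$. For one step, recommend $w$ to $u$, and a creator of $S$ to every other user. Then
\[
w'=\normalize(w+\eta_cu),\qquad u'=\normalize(u+a_{uw}w).
\]
If $q$ is either of the two vectors being normalized, then $\|q\|\le2$ and $\ip qu>\eta_c$. So every old vector $x$ of $S$ satisfies
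\[
\ip qx\ \ge\ \ip qu-2\|x-u\|\ >\ 0 .
\]
By \eqref{eq:inert}, the members of $S\setminus\{u\}$ move to nonnegative combinations of the old vectors of $S$. Their new vectors therefore have positive inner products with $w'$, with $u'$, and with one another. Also $\ip{u'}{w'}>0$ by Lemma~\ref{lem:sign}. So $S\cup\{w\}$ is aligned, and it has higher rank than $S$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
We first align all the agents. If $n=1$, the state is still generic by Lemma~\ref{lem:sign}, so the set of all agents is already aligned. If $n\ge2$, the state is non-separable by Proposition~\ref{prop:separable}. Then some user is not orthogonal to some creator, and these two form an aligned set. There are only $mn$ ranks and the state stays non-separable, so fewer than $mn$ applications of Lemma~\ref{lem:enlarge} make the set of all agents aligned.

Now perform $K(R)$ sweeps. By Lemma~\ref{lem:contract}, the flipped vectors have diameter at most $R$. By Claim~\ref{claim:cone}, this remains true under all further recommendations. Taking $\bm c$ to be any one of the current vectors and undoing the flips, we see that $R$-bi-polarization holds from then on. The path has length at most
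\[
T=mn\big(nK(\eta_c/2)+2\big)+nK(R).\qedhere
\]
\end{proof}

\end{document}
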